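# Robust newsvendor problems with discrete demand: a short proof of the closed-form bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Ninh, Hu and Allen gave closed-form lower bounds on a newsvendor's expected profit when the demand takes values in $\{0,\dots,n\}$ and only its first two moments are known. We give a short, self-contained proof of these bounds, together with worst-case distributions. It applies to integer and half-integer orders and to all feasible moments, except those of a demand concentrated on $\{0,n\}$, which they also exclude. The main step is to choose the size and the sign of the deviation from the order independently. In one low-variance case the published bound is valid but not attained, and we obtain the exact value. The worst-case profit at other orders in $[0,n]$ follows by linear interpolation.

**Keywords** Newsvendor problems · Discrete demand · Moment bounds · Stop-loss · Scarf's bound

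## 1 Introduction

A newsvendor buys $q$ units at unit cost $c$, observes a random demand $X$, and sells $\min(X,q)$ units at unit price $p>0$. When only the mean and the variance of $X$ are available, an order can be judged by its smallest expected profit among all distributions that fit these data. Scarf (1958) solved this problem for demand on the half-line. Gallego and Moon (1993) shortened his argument by expressing the profit through $E|X-q|$ and applying the Cauchy–Schwarz inequality. In insurance, the same question appears as that of bounding a stop-loss premium, and it is usually treated with quadratic majorants (see, e.g., Bowers 1969; Hürlimann 2008).

For integer demand, Scarf's extremal distributions are generally infeasible, and his bound can be improved. Courtois and Denuit (2009) obtained mean–variance bounds for the discrete stop-loss premium. Ninh et al. (2019) generalized them and derived, in their Theorem 1, closed-form bounds on the newsvendor's profit. Their proof follows the linear programming approach of Prékopa (1990). It classifies the dual feasible bases and determines which are primal feasible. For intermediate orders, it then chooses between two families of bases by means of an auxiliary function, and minimizes a rational function over the integers for each family.

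The aim of this paper is to prove that theorem without these steps. We keep the reduction of Gallego and Moon, and replace Cauchy–Schwarz by the fact that a product of two consecutive integers is nonnegative. This device is classical in connection with the inequality of Dawson and Sankoff (1967), and the quadratics it produces are the dual solutions of Ninh et al. (2019). Our contribution is mainly the proof of sharpness. A basic solution has at most three atoms, and locating them causes the case analysis. If four atoms are allowed, a worst case can be written down at once as $q+\varepsilon R$, where $R$ takes two consecutive values and $\varepsilon$ is an independent random sign. The bound itself guarantees that a suitable sign exists.

Section 2 sets up the model, and Section 3 contains the proofs. Section 4 gives two examples that clarify the published statement, and Section 5 concludes.

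## 2 Model and preliminaries

### 2.1 The moment class

Let $\Omega=\{0,1,\dots,n\}$, and let $\mathcal X$ be the class of $\Omega$-valued random variables with $E[X]=\mu_1$ and $E[X^2]=\mu_2$. Throughout, $\mathcal X$ is nonempty and, as in Ninh et al. (2019), $\mu_2<n\mu_1$. The latter says that $X$ is not concentrated on $\{0,n\}$, so $0<\mu_1<n$. Put

$$a=\frac{n\mu_1-\mu_2}{n-\mu_1},\qquad b=\frac{\mu_2}{\mu_1}.$$

Since $X^2\ge X$, we have $1\le b<n$. The reflected demand $n-X$ satisfies the same assumptions, and the ratio of its second moment to its first is $n-a$. Hence $0<a\le n-1$.

For an integer $j$, the quantity

$$D(j)=E[(X-j)(X-j-1)]=\mu_2-(2j+1)\mu_1+j(j+1)$$

is nonnegative and is the same for all $X\in\mathcal X$.

### 2.2 The distribution-free newsvendor

For $0\le q\le n$, the worst-case expected sales and profit are

$$S(q)=\min_{X\in\mathcal X}E[\min(X,q)],\qquad \Pi(q)=pS(q)-cq.$$

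We write $s=E[(X-q)^2]=q^2-2q\mu_1+\mu_2$. Expanding gives

$$q^2-s=\mu_1(2q-b),\qquad (n-q)^2-s=(n-\mu_1)(n+a-2q).\tag{1}$$

Ninh et al. (2019) use the order quantity as a column index, hence as an integer. Our argument only needs $2q$ to be an integer.

## 3 Worst-case profit with discrete moments

### 3.1 Two sharp moment bounds

The first lemma treats intermediate orders.

**Lemma 1** *Let $2q$ be an integer with $b\le 2q\le n+a$. Let $k\ge0$ be such that $q+k$ is an integer and $k\le\sqrt s\le k+1$. Then*

$$\max_{X\in\mathcal X}E|X-q|=M,\qquad\text{where } M=\frac{s+k(k+1)}{2k+1}.$$

*Proof* Let $X\in\mathcal X$. Both $q+k$ and $q-k$ are integers, so $|X-q|-k$ is an integer and

$$(|X-q|-k)(|X-q|-k-1)\ge0.\tag{2}$$

Taking expectations gives $E|X-q|\le M$. In particular, $|\mu_1-q|\le M$.

Since $k^2\le s\le(k+1)^2$, there is a random variable $R\in\{k,k+1\}$ with $E[R^2]=s$. From $(R-k)(R-k-1)=0$ we get $E[R]=M$. Since $|\mu_1-q|\le M$, there is a random sign $\varepsilon\in\{-1,1\}$, independent of $R$, with $M\,E[\varepsilon]=\mu_1-q$. The integer-valued variable

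$$X^*=q+\varepsilon R$$

then satisfies $E[X^*]=\mu_1$ and $E[(X^*-q)^2]=s$, so its second moment is $\mu_2$. Also, $E|X^*-q|=M$.

It remains to check that $0\le X^*\le n$. Let $r=\min(q,n-q)$. Then $r-k$ is an integer, and $k\le\sqrt s\le r$ by (1). If $R$ takes the value $k+1$ with positive probability, then $k<\sqrt s\le r$, so $k+1\le r$. Thus $R\le r$, as required. □

A number $k$ as in the lemma always exists, namely $k=\lfloor q+\sqrt s\rfloor-q$. It is nonnegative also when $q$ is not an integer, because then $s\ge1/4$.

The second lemma treats small orders. For $q=1$ it is the Dawson–Sankoff inequality, and its extremal distribution is known from the theory of discrete convex orders (see, e.g., Courtois et al. 2006).

**Lemma 2** *Let $j\in\{1,\dots,n-1\}$ satisfy $j\le b\le j+1$. If $0\le 2q\le j+1$, then*

$$S(q)=q-\frac{qD(j)}{j(j+1)}.$$

*Proof* Let $Q(x)=q(x-j)(x-j-1)/(j(j+1))$. For $x\in\Omega$ we have $Q(x)\ge0$ and

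$$Q(x)-(q-x)=\frac{qx(x-1)+j(j+1-2q)x}{j(j+1)}\ge0.$$

Hence $\min(x,q)\ge q-Q(x)$, and taking expectations gives the lower bound. Since $q\le j$, equality holds at $x=0,j,j+1$. Give these three points the respective masses

$$\frac{D(j)}{j(j+1)},\qquad\frac{(j+1)\mu_1-\mu_2}{j},\qquad\frac{\mu_2-j\mu_1}{j+1}.\tag{3}$$

The masses are nonnegative, their sum is $1$, and their first two moments are $\mu_1$ and $\mu_2$. So the bound is attained. □

### 3.2 Closed-form formula for the profit

**Theorem 1** *Suppose that $\mathcal X\neq\emptyset$ and $\mu_2<n\mu_1$. Let $q\in[0,n]$, with $2q$ an integer.*

*(i) Let $j\in\{1,\dots,n-1\}$ satisfy $j\le b\le j+1$. If $2q\le j+1$, then*

$$\Pi(q)=\frac{pq\,((2j+1)\mu_1-\mu_2)}{j(j+1)}-cq.$$

*(ii) If $b\le 2q\le n+a$, then for every $k$ as in Lemma 1,*

$$\Pi(q)=(p-c)q-\frac{pD(q+k)}{2(2k+1)}=p\mu_1-cq-\frac{pD(q-k-1)}{2(2k+1)}.$$

*(iii) Let $i\in\{0,\dots,n-2\}$ satisfy $i\le a\le i+1$. If $2q\ge n+i$, then*

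$$\Pi(q)=p\mu_1-cq-\frac{p(n-q)D(i)}{(n-i)(n-i-1)}.$$

*Proof* Part (i) is Lemma 2.

For (ii), the identity $2\min(x,q)=x+q-|x-q|$ and Lemma 1 give

$$S(q)=\tfrac12(\mu_1+q-M).\tag{4}$$

Both formulas follow, because $D(q+k)=(2k+1)(M-\mu_1+q)$ and $D(q-k-1)=(2k+1)(M+\mu_1-q)$.

For (iii), write $\min(X,q)=X+q-n+\min(n-X,n-q)$. Apply Lemma 2 to the demand $n-X$ and the order $n-q$, with $j=n-i-1$. Its hypotheses hold, since $j\le n-a\le j+1$ and $2(n-q)\le j+1$. The role of $D(j)$ is played by $E[(i+1-X)(i-X)]=D(i)$, which gives the formula. □

Every case of Theorem 1 of Ninh et al. (2019) can now be read off.

- **The case $2q\le\lfloor b\rfloor+1$.** Their formula is (i) with $j=\lfloor b\rfloor$.

- **The case $2q\ge n+\lfloor a\rfloor$.** Their formula is (iii) with $i=\lfloor a\rfloor$. When $a=n-1$, their fraction reads $0/0$, and (iii) with $i=n-2$ supplies the value.

- **The remaining orders, when $s>1/4$.** Here $b<2q<n+a$. Their two formulas use the indices $j=\lfloor q+\sqrt s\rfloor$ and $i=\lfloor q-\sqrt s\rfloor$. They are the first expression in (ii) with $k=j-q$ and the second with $k=q-i-1$. Both choices satisfy $k\le\sqrt s\le k+1$. This forces $k>-1/2$, and so $k\ge0$, as $2k$ is an integer. Both formulas are therefore exact throughout this range, and the test on $h(\lfloor x_2\rfloor)$ that selects between them can be dropped.

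- **The remaining orders, when $s\le1/4$.** Their expression results from replacing $M$ by $(s+2)/3$ in (4). Since $M=E[R]\le\sqrt s\le1/2<(s+2)/3$, it is a valid lower bound, but it is strictly smaller than $\Pi(q)$. The equality printed in this case must be read as an inequality. The exact value is given by (ii). For integer $q$ we may take $k=0$, which yields
$$\Pi(q)=p\mu_1-cq-\tfrac p2(\mu_1-q+s).\tag{5}$$

### 3.3 Other order quantities

The following supplement is not needed for the published theorem. It determines $\Pi$ on all of $[0,n]$.

**Proposition 1** *Under the assumptions of Section 2.1, $\Pi$ is affine on $[N/2,(N+1)/2]$ for each $N=0,\dots,2n-1$.*

*Proof* For each $X\in\mathcal X$, the expected profit is affine on this interval. It therefore suffices to find one $X$ that is a worst case at both endpoints. If $N<b$, the distribution (3) with $j=\lfloor b\rfloor$ has this property. The case $N+1>n+a$ follows by reflection.

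Otherwise, Lemma 1 applies at both endpoints. Let $q=N/2$ and start from $X=X^*$, so that $X-q$ takes values among $-k-1,-k,k,k+1$. Suppose that $k>0$ and that the first of these values has positive mass. Then $k+1\le r$, so all four values correspond to points of $\Omega$. Change their masses by

$$t\,(-k,\ k+1,\ -k-1,\ k),\qquad t\ge0.$$

This preserves the total mass, both moments and $E|X-q|$. Increase $t$ until the first or the third mass vanishes.

In every case we obtain a worst case $X$ at $q$ such that either $X-q\in\{-k-1,-k,k+1\}$, or $k\ge1/2$ and $X-q\in\{-k,k,k+1\}$. Then $|X-q-\frac12|\in\{k',k'+1\}$, with $k'=k+\frac12$ or $k'=k-\frac12$, respectively. So $k'$ satisfies the conditions of Lemma 1 at $q+\frac12$, and equality holds there in (2). Thus $X$ is also a worst case at $q+\frac12$. □

## 4 Numerical examples

Both examples have $n=4$ and $\mu_1=2$, and in both the intermediate range of the published theorem is $3<2q<5$.

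The first illustrates the low-variance correction. Let $\mu_2=21/5$ and $q=2$, so that $s=1/5$. Formula (5) gives worst-case expected sales of $19/10$, attained by the masses $1/10,\ 4/5,\ 1/10$ on $1,2,3$. The published expression gives only $49/30$.

The second shows that the published formulas do not extend to arbitrary real orders. Let $\mu_2=5$ and $q=9/4$. The published test selects the formula with $i=\lfloor q-\sqrt s\rfloor=1$, which would guarantee expected sales of $5/3$. However, a demand that is uniform on $\{1,3\}$ has the prescribed moments and expected sales of $13/8<5/3$. Theorem 1 gives $S(2)=3/2$ and $S(5/2)=7/4$, so $13/8$ is the exact value by Proposition 1.

## 5 Discussion

The closed-form bounds follow from two pointwise inequalities, two explicit distributions and a reflection. The proof uses no duality theorem, no classification of bases and no integer minimization. It also shows what discreteness contributes for intermediate orders. Scarf's bound is (4) with $\sqrt s$ in place of $M$, and $M$ is the value at $s$ of the chord of the square root between $k^2$ and $(k+1)^2$.

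Lemmas 1 and 2 of Ninh et al. (2019) also cover a capped stop-loss function, which arises under the minimax regret criterion. We have neither used nor reproved those lemmas. It would be interesting to know whether the capped problem admits a similarly direct construction.

## References

Bowers, N. L., Jr. (1969). An upper bound on the stop-loss net premium. *Transactions of the Society of Actuaries*, *21*, 211–217.

Courtois, C., & Denuit, M. (2009). Moment bounds on discrete expected stop-loss transforms, with applications. *Methodology and Computing in Applied Probability*, *11*(3), 307–338. (Cited as described in Ninh et al. 2019.)

Courtois, C., Denuit, M., & Van Bellegem, S. (2006). Discrete s-convex extremal distributions: Theory and applications. *Applied Mathematics Letters*, *19*, 1367–1377.

Dawson, D. A., & Sankoff, D. (1967). An inequality for probabilities. *Proceedings of the American Mathematical Society*, *18*, 504–507.

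Gallego, G., & Moon, I. (1993). The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, *44*(8), 825–834.

Hürlimann, W. (2008). Extremal moment methods and stochastic orders. *Boletín de la Asociación Matemática Venezolana*, *15*(1–2).

Ninh, A., Hu, H., & Allen, D. (2019). Robust newsvendor problems: Effect of discrete demands. *Annals of Operations Research*, *275*, 607–621.

Prékopa, A. (1990). The discrete moment problem and linear programming. *Discrete Applied Mathematics*, *27*(3), 235–254.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.
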